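\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\att}[3]{\mathrm{Attr}_{#1}^{#2}(#3)}
\DeclareMathOperator{\col}{Col}
\DeclareMathOperator{\lar}{LAR}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{What the Winner of a Muller Game Must Concede}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which stretches of play the winner of a Muller game can always avoid,
among those whose set of colors favors her opponent. For finite arenas in which
vertices may be uncolored, we give an exact answer. A stretch is avoidable if
and only if the moves made after all its colors have appeared can be assembled
into a closed walk through all these colors. One strategy avoids all such
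stretches at once. This yields a sound criterion that stops a play within $2^n$
moves if the $n$ vertices are their own colors, where Fearnley and Zimmermann
need $3^n$. It also shows that McNaughton's scoring is sound with threshold two
if edges are scored instead of vertices, and that the least sound threshold is
$2\mu+1$ if each color may appear on $\mu$ vertices.
\end{abstract}

\section{Introduction}

In a Muller game, two players build an infinite path in a finite colored graph,
and the set of colors that appear infinitely often determines who wins. Every
set of colors therefore belongs to one of the players. A player with a winning
strategy does not stay in a set of her opponent forever, but she may have to
stay there for a while. Our question is what this can look like: which finite
stretches of play with a set of the opponent can be forced on the winner, and
which can she always avoid?

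McNaughton~\cite{M00} measured such stretches by a score, which counts how often
a set has been visited completely since the play was last outside it. Fearnley
and Zimmermann~\cite{FZ10,FZ12} proved that the winner can keep all scores of
her opponent below three, if every vertex is its own color. Hence the game can
be stopped at the first score of three without changing the winner, and this
happens within $3^n$ moves in an arena with $n$ vertices. They also showed that
a score of two can be unavoidable. So the boundary we are looking for runs
through the stretches with score two, and scores cannot locate it.

For an example, take the vertices $0,1,2,3$. There is an edge from $0$ to $1$,
and each of $0,1$ is joined to each of $2,3$ in both directions. Player~$0$
moves at vertex~$1$ and Player~$1$ moves elsewhere. The sets of Player~$1$ are
$\{0,1,2\}$ and $\{0,1,3\}$. Player~$0$ wins by alternating between $2$ and $3$.
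Still, from vertex~$0$ her opponent can force one of the prefixes $012021$ and
$013031$, and thereby be the first to reach score two. Now compare
\[
012021 \qquad\text{and}\qquad 012012 .
\]
Both words have score two for $\{0,1,2\}$, and both complete this set at their
third letter. In the second word, the remaining moves $2\to0$, $0\to1$, $1\to2$
connect the set strongly. In the first word, none of the remaining moves leaves
vertex~$1$. We call words of the second kind \emph{decisive}: they first visit
their set, and then connect it.

\paragraph{Our contribution.}
We show that the decisive words are exactly those that the winner can avoid in
every game in which their set belongs to her opponent
(Theorem~\ref{thm_main}). One strategy, whose memory is the latest appearance
record, avoids all of them simultaneously. This half of the result holds in all
finite arenas, including those of~\cite{FZ10}. Conversely, for every other word
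we build a game in which the loser forces it. These games use uncolored
vertices, which are ignored when looking for the word. We also determine the
boundary for each fixed winning condition, among the words whose moves connect
no smaller set of the opponent (Theorem~\ref{thm_fixed}).

There are three consequences for games of finite duration.
\begin{itemize}
\item Stopping at the first decisive word is sound. With $n$ colored vertices
and $d$ colors, it takes at most $(n-d+2)\,2^{d-1}$ visits to colored vertices.
For $d=n$ this is $2^n$, the bound that threshold two would have given. No
criterion that waits for a member of an avoidable set of words stops earlier on
any play.
\item If every edge is scored as a color of its own, then the winner can bound
her opponent's scores by \emph{one}. So threshold two, which fails for vertices,
is sound for edges.
\item If every color appears on at most $\mu$ vertices, then the winner can
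bound her opponent's scores by $2\mu$, and $2\mu+1$ is the least threshold that
is sound for all such arenas. The case $\mu=1$ gives a short proof of the main
theorem of~\cite{FZ10}.
\end{itemize}

\paragraph{Related work.}
The closest work is~\cite{FZ10}, which asks whether threshold two is sound for
vertices. To our knowledge the negative answer, with an example like the one
above, is due to the journal version~\cite{FZ12}. Our strategy uses the
decomposition of winning regions by McNaughton~\cite{M93} and
Zielonka~\cite{Z98}. The idea of letting the recent past select the set of the
opponent to play against is taken from~\cite{FZ10}. We make this selection
lexicographically from the latest appearance record~\cite{GH82}, and we analyze
the graph of the moves instead of the scores.

Avoiding a set of words forever is a safety condition. Neider, Rabinovich, and
Zimmermann~\cite{NRZ12} exploit this for the words with score three, to solve
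Muller games via safety games. For parity games and their own scoring functions,
the number of vertices of a color is known to bound its
score~\cite{BJW02,FrZ12}. Games that stop at the first cycle are studied
in~\cite{AR14}, and a related way to cut off unproductive repetitions appears in
Reynolds' tableau for LTL~\cite{R16}. Casares~\cite{C25} surveys other results
that change when conditions are moved from vertices to edges.\medskip

Section~\ref{sec_def} fixes the notation, and Section~\ref{sec_words} introduces
decisive words. The strategy is constructed in Section~\ref{sec_strategy}, and
Section~\ref{sec_main} completes the characterization.
Section~\ref{sec_time} derives the stopping criteria, and
Section~\ref{sec_conc} lists open problems.

\section{Definitions}
\label{sec_def}

An arena $G=(V,V_0,V_1,E,\chi)$ is a finite directed graph $(V,E)$ without dead
ends, with a partition of $V$ into the vertices $V_0$ of Player~$0$ and $V_1$ of
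Player~$1$, and a partial map $\chi$ from $V$ to a finite set $C$ of colors.
Every cycle has to contain a colored vertex. The arena is \emph{plain} if every
vertex is its own color; this is the setting of~\cite{FZ10}. For a set or
sequence $x$ of vertices, $\col(x)$ denotes the set of its colors.

A condition is a partition $(\F_0,\F_1)$ of the non-empty subsets of $C$, and a
Muller game consists of an arena and a condition. A play is an infinite path.
Player~$i$ wins it if the set of colors it visits infinitely often is in $\F_i$.
Strategies, positional strategies, and the winning regions $W_0,W_1$ are defined
as usual. Muller games are determined, i.e., $W_0$ and $W_1$ partition
$V$~\cite{BL69,M93,Z98}. As the roles of the players are symmetric, we take the
side of Player~$0$: the sets in $\F_0$ are called \emph{winning}, and those in
$\F_1$ \emph{losing}.

A subarena is a non-empty set $X\subseteq V$ whose induced graph $G[X]$ has no
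dead ends. It is \emph{won} if Player~$0$ wins the game on $G[X]$ from every
vertex. A subarena $Y\subseteq X$ is a trap for Player~$i$ in $X$ if no edge
leads from $Y\cap V_i$ to $X\setminus Y$. For $Z\subseteq X$, the attractor
$\att{i}{X}{Z}$ consists of the vertices from which Player~$i$ can force a visit
to $Z$ in $G[X]$. The following facts are standard.

\begin{lemma}[cf.~\cite{Z98}]\label{lem_basic}
Let $X$ be a subarena, $Z\subseteq X$, and $A=\att{i}{X}{Z}$.
\begin{enumerate}
\item Player~$i$ has a positional attractor strategy on $A\setminus Z$ under
which every play in $G[X]$ that starts in $A$ stays in $A$ until it reaches $Z$,
and does reach $Z$.
\item The set $X\setminus A$ is empty or a trap for Player~$i$ in $X$.
\item If $X$ is won, then so is every trap for Player~$0$ in $X$.
\item The winning region of Player~$0$ in $G[X]$ is empty or a won trap for
Player~$1$ in $X$.
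\end{enumerate}
\end{lemma}

We fix one attractor strategy for each choice of $i$, $X$, and $Z$.

A \emph{word} is a non-empty finite sequence of colored vertices, its letters.
We regard the color as part of the letter, so a word can be considered
independently of an arena. The \emph{trace} of a play is obtained by deleting
the uncolored vertices. A play \emph{contains} a word if the word is an infix of
its trace.

A \emph{loop} of a graph is a closed walk with at least one edge; it may repeat
vertices and edges. For a sequence $y=y_0\cdots y_m$ of vertices, let
$\Gamma(y)$ be the graph on these vertices with the edges $(y_j,y_{j+1})$. We
say that $y$ \emph{connects} $F$ if $\Gamma(y)$ has a loop whose set of colors
is exactly $F$.

\section{Avoidable Words and Decisive Words}
\label{sec_words}

We first make the question precise.

\begin{definition}[Avoidable]
A set $P$ of words is avoidable for a condition if, in every game with this
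condition, Player~$0$ has a strategy under which every play from $W_0$ is won by
her and contains no $w\in P$ with $\col(w)\in\F_1$. It is avoidable if it is
avoidable for every condition.
\end{definition}

The definition does not suggest that a union of avoidable sets is avoidable,
since avoiding one word might require playing another. The answer will be given
in terms of the next notion, which does not refer to games.

\begin{definition}[Decisive]
Let $w=w_0\cdots w_m$ be a word, let $F=\col(w)$, and let $t$ be minimal with
$\col(w_0\cdots w_t)=F$. The word $w$ is decisive if $w_t\cdots w_m$
connects~$F$.
\end{definition}

In a decisive word every color occurs at least twice: once up to position $t$,
and once after it, at the target of an edge of the loop.

A word $y$ passes through each strongly connected component of $\Gamma(y)$ in a
single stretch. We call these stretches the \emph{blocks} of $y$. Different
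blocks have no letter in common. If a block has length at least two, then its
component contains an edge, so $y$ connects the set of colors of that block.

We now determine how long a word can be without having a decisive infix. For
$d\ge1$ and $n\ge0$ let
\[
b_d(n)=\sum_{j=1}^{n}2^{\min(j,d)-1}.
\]
For $n\ge d$ this equals $(n-d+2)\,2^{d-1}-1$.

\begin{lemma}\label{lem_length}
A word with at most $n$ different letters, at most $d$ colors, and no decisive
infix has length at most $b_d(n)$. For $n\ge d$ this length is attained.
\end{lemma}

\begin{proof}
We use induction over $d$. If $d=1$, then an infix that leads from one
occurrence of a letter to another is decisive. So the length is at most
$n=b_1(n)$.

Let $d\ge2$. As $b_{d-1}\le b_d$, we may assume that the word $w$ has exactly
$d$ colors. Write $w=xy$, where $y$ begins at the position $t$ at which the last
of these colors first appears. Then $x$ misses a color and a letter of $w$, so
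$|x|\le b_{d-1}(n-1)$.

Every block of $y$ also misses a color of $w$. For blocks of length one this
holds because $d\ge2$, and for longer blocks because $w$ is not decisive. Hence
the numbers $n_1,\ldots,n_r$ of different letters in the blocks are at most
$n-1$ each, and their sum is at most $n$. The function $b_{d-1}$ is increasing
and convex with $b_{d-1}(0)=0$. Therefore
\[
|y|\le\sum_{j=1}^r b_{d-1}(n_j)\le b_{d-1}(n-1)+b_{d-1}(1).
\]
Altogether, $|w|\le 2b_{d-1}(n-1)+1=b_d(n)$.

For the second claim, let $u_1$ consist of $n-d+1$ different letters of
color~$1$, and let $u_j=u_{j-1}z_ju_{j-1}$ for a new letter $z_j$ of color $j$.
Then $|u_d|=b_d(n)$. An infix of $u_d$ either repeats no letter or has a largest
color that occurs only once. In both cases it is not decisive.
\end{proof}

For $n=d$, the word $u_d$ is the Zimin word, called $w_{(2,n)}$ in~\cite{FZ10}.

If the condition is fixed, Player~$0$ may be able to react before a losing set
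has been visited completely. The next definition describes when.

\begin{definition}[Warning]
Fix a condition and let $F\in\F_1$. A set $Q\subseteq F$ is a warning for $F$ if
$H\cup F\in\F_1$ for every $H\in\F_1$ with $Q\subseteq H$. A word
$w=w_0\cdots w_m$ with $\col(w)=F$ is fatal if $w_t\cdots w_m$ connects $F$,
where $t$ is minimal such that $\col(w_0\cdots w_t)$ is a warning for $F$.
\end{definition}

The set $F$ is a warning for itself, and every set between a warning and $F$ is
a warning. In particular, every decisive word with a losing set of colors is
fatal. At the other extreme, the empty set is a warning for all losing sets
exactly if $\F_1$ is closed under union. This is Zielonka's criterion for
Player~$0$ to have positional winning strategies~\cite{Z98}.

\section{A Strategy That Avoids All Fatal Words}
\label{sec_strategy}

Throughout this section we fix a Muller game with $W_0\neq\emptyset$. We define
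one positional strategy for every ordering of the colors. Player~$0$ will always
use the one that belongs to the order of the most recent visits.

A \emph{list} is a linear ordering of $C$. The latest appearance record
$\lar(h)$ of a finite path $h$ is obtained from a fixed initial list by reading
$h$ and moving each color that is read to the front. For every suffix $x$ of
$h$, the colors in $\col(x)$ form an initial segment of $\lar(h)$.

Given a list $\ell$ and two different sets $A,B\subseteq C$, we say that $A$
\emph{outranks} $B$ if the first color of $\ell$ that lies in exactly one of
them lies in $A$. This is a linear order on sets, and every set outranks its
proper subsets.

\begin{definition}[Threat]
If $D\subseteq C$ has a losing subset, then the threat $T_\ell(D)$ is the losing
subset of $D$ that outranks all others with respect to $\ell$.
\end{definition}

After a warning for $F$, the relevant threats do not change until the play
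leaves $F$.

\begin{lemma}\label{lem_stable}
Let $F\in\F_1$ and $F\subseteq D$. Let $h$ have a suffix whose set of colors is
a warning for $F$, and let $v$ be uncolored or have a color in $F$. Then
$F\subseteq T_{\lar(h)}(D)=T_{\lar(hv)}(D)$.
\end{lemma}

\begin{proof}
Let $Q$ be the warning and $T=T_{\lar(h)}(D)$. The set $Q$ is an initial segment
of $\lar(h)$ and is contained in $F$. If $Q\not\subseteq T$, then $F$ would
outrank $T$. Hence $Q\subseteq T$, so $T\cup F$ is a losing subset of $D$. It
does not outrank $T$, which implies $F\subseteq T$.

The path $hv$ ends with a warning as well, so $T'=T_{\lar(hv)}(D)$ also contains
$F$. Thus $T$ and $T'$ can differ only in colors outside $F$. The two lists
order these colors in the same way, so they agree on the comparison of $T$ and
$T'$. Each of the two sets is the highest for one of the lists, hence $T=T'$.
\end{proof}

The next lemma is the step behind the algorithms of~\cite{M93,Z98}. We include
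its proof for completeness.

\begin{lemma}\label{lem_trap}
If $X$ is won and $\col(X)$ is losing, then there is a won trap $Z\subsetneq X$
for Player~$1$ in $X$.
\end{lemma}

\begin{proof}
For $c\in\col(X)$, let $X_c\subsetneq X$ be the complement of Player~$1$'s
attractor to the vertices of color $c$ in $X$. If Player~$0$ wins from some
vertex in some $G[X_c]$, then her winning region in $G[X_c]$ is as required, by
Lemma~\ref{lem_basic}.

Otherwise, Player~$1$ wins from everywhere in each non-empty $G[X_c]$. Let him
pursue the colors of $X$ in cyclic order. While pursuing $c$, he follows a
winning strategy for $G[X_c]$ as long as the play is in $X_c$. Once it is
outside $X_c$, he attracts it to the color $c$ and turns to the next color.
Either he visits all colors of $X$ infinitely often, or the play eventually
follows one of his winning strategies in some $G[X_c]$. He wins in both cases,
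although $X$ is won. This is a contradiction.
\end{proof}

For every won subarena $X$ and every list $\ell$, we define a positional
strategy $\sigma_X^\ell$ on $G[X]$ by induction over $|X|$. Let $D=\col(X)$. If
$D$ has no losing subset, the strategy is arbitrary. Otherwise we choose a
non-empty set $Z\subseteq X$ as follows.
\begin{itemize}
\item If $D$ is winning, then $Z$ consists of the vertices of $X$ that have a
color in $D\setminus T_\ell(D)$. On $Z$, the strategy moves arbitrarily within
$X$.
\item If $D$ is losing, then $Z$ is a trap as in Lemma~\ref{lem_trap}, chosen
independently of $\ell$. On $Z$, the strategy agrees with $\sigma_Z^\ell$.
\end{itemize}
In both cases let $A=\att{0}{X}{Z}$. On $A\setminus Z$ we use the attractor
strategy. The set $X\setminus A$ is empty or won, and on it we use
$\sigma_{X\setminus A}^\ell$.

\begin{lemma}\label{lem_noloop}
Let $F\in\F_1$ and let $L$ be a non-empty set of lists. Assume that for every
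winning set $D\supseteq F$, the threat $T_\ell(D)$ contains $F$ and is the same
for all $\ell\in L$. If $X$ is won, then $G[X]$ has no loop with color set $F$
in which every move of Player~$0$ is prescribed by $\sigma_X^\ell$ for some
$\ell\in L$.
\end{lemma}

\begin{proof}
Take a counterexample with minimal $X$, and let $\gamma$ be the loop. Then
$F\subseteq D=\col(X)$, so the sets $Z$ and $A$ are defined. They are the same
for all $\ell\in L$, and so is the attractor strategy.

If $\gamma$ avoids $A$, then $X\setminus A$ is a smaller counterexample. Hence
$\gamma$ meets $A$. Since it follows the attractor strategy on $A\setminus Z$,
it also meets $Z$. If $D$ is winning, this is impossible, because every vertex
of $Z$ has a color outside $T_\ell(D)\supseteq F$. If $D$ is losing, then
$\gamma$ never leaves $Z$: Player~$1$ cannot leave it, and the strategies
$\sigma_Z^\ell$ do not. So $Z$ is a smaller counterexample.
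\end{proof}

We now define the strategy $\sigma^*$ on $W_0$ by
\[
\sigma^*(hv)=\sigma_{W_0}^{\lar(hv)}(v).
\]
Its memory is the latest appearance record, so it needs at most $|C|!$ states.
As $W_0$ is a trap for Player~$1$, a play that starts in $W_0$ and follows
$\sigma^*$ stays in $W_0$.

\begin{lemma}\label{lem_avoid}
Let $\rho$ be a play from $W_0$ that is consistent with $\sigma^*$.
\begin{enumerate}
\item\label{it_path} Let $F\in\F_1$ and $p\le q\le r$. If
$\col(\rho_p\cdots\rho_q)$ is a warning for $F$ and
$\col(\rho_q\cdots\rho_r)\subseteq F$, then $\rho_q\cdots\rho_r$ does not
connect $F$.
\item The play $\rho$ contains no fatal word.
\item Player~$0$ wins $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $L=\{\lar(\rho_0\cdots\rho_j)\mid q\le j\le r\}$. Repeated application of
Lemma~\ref{lem_stable} shows that $L$ satisfies the assumption of
Lemma~\ref{lem_noloop}. Every move of Player~$0$ in
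$\Gamma(\rho_q\cdots\rho_r)$ is prescribed by $\sigma_{W_0}^\ell$ for some
$\ell\in L$. So this graph has no loop with color set $F$.

2. Suppose $\rho$ contains the fatal word $w_0\cdots w_m$, with $F$ and $t$ as
in the definition. Let $p,q,r$ be the positions of $w_0,w_t,w_m$ in this
occurrence. Every edge of $\Gamma(w_t\cdots w_m)$ corresponds to a path in
$\Gamma(\rho_q\cdots\rho_r)$ whose inner vertices are uncolored. Hence
$\rho_q\cdots\rho_r$ connects $F$, contrary to the first statement.

3. Let $F$ be the set of colors seen infinitely often. Choose $p$ such that no
other color occurs from position $p$ on, and $q$ with
$\col(\rho_p\cdots\rho_q)=F$. For large $r$, the path $\rho_q\cdots\rho_r$ has a
closed infix with color set $F$. By the first statement, $F$ is not losing.
\end{proof}

\section{Forcing the Remaining Words}
\label{sec_main}

We come to the main result, which says that $\sigma^*$ avoids every avoidable
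word.

\begin{theorem}\label{thm_main}
A set of words is avoidable if and only if all its members are decisive.
\end{theorem}

For a fixed condition, a word may be avoidable because of a losing set other
than its own. To exclude this, call $w$ \emph{critical} if $\col(w)$ is losing
and $w$ connects no other losing set.

\begin{theorem}\label{thm_fixed}
Fix a condition with $\F_0\neq\emptyset$. A set of critical words is avoidable
for this condition if and only if all its members are fatal.
\end{theorem}

Both theorems rely on one construction. After each letter of $w$, we offer
Player~$0$ a way to restrict her opponent. She needs the restriction to win.
However, she loses if she keeps using it before position $t$, and from position
$t$ on it no longer prevents the rest of $w$.

\begin{lemma}\label{lem_force}
Fix a condition. Let $w=w_0\cdots w_m$ be a word with $\col(w)=F$, let $t\le m$,
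and let $O$ be a non-empty set of colors such that
\begin{enumerate}
\item[(a)] $w$ connects no losing set other than $F$,
\item[(b)] $w_t\cdots w_m$ does not connect $F$, and
\item[(c)] $O\cup F$ is winning, while $O\cup\col(w_0\cdots w_j)$ is losing for
every $j<t$.
\end{enumerate}
Then there is a game with this condition in which $w_0\in W_0$, and every
strategy of Player~$0$ that wins from $w_0$ is consistent with a play from $w_0$
that contains $w$.
\end{lemma}

\begin{proof}
The arena contains the letters of $w$ and the following new vertices. The
\emph{detour} is a path with one vertex for each color in $O$, and its last
vertex has an edge to $w_0$. The \emph{sink} is a cycle with one vertex for each
color of some winning set. It only serves to prevent dead ends. Every letter $v$
of $w$ belongs to Player~$0$ and has two successors $v^{\mathrm{free}}$ and
$v^{\mathrm{strict}}$, which are uncolored and belong to Player~$1$.
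\begin{itemize}
\item From $v^{\mathrm{free}}$ he can move to the successors of $v$ in
$\Gamma(w)$, or to the sink.
\item From $v^{\mathrm{strict}}$ he can move to the successors of $v$ in
$\Gamma(w_t\cdots w_m)$, if there are any, or to the start of the detour.
\end{itemize}

We first show that $w_0\in W_0$. Player~$0$ chooses the strict successor if and
only if all colors of $F$ have been visited since the end of the last detour, or
since the start if there was none. She wins if the sink is entered. If there are
infinitely many detours, then $F$ is visited completely between any two of them.
So the colors seen infinitely often form the set $O\cup F$, and she wins by~(c).

In the remaining case, the trace is eventually a walk in $\Gamma(w)$. Hence $w$
connects the set $F'$ of colors seen infinitely often. If $F'=F$, then she
eventually chooses only strict successors. The trace is then eventually a walk
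in $\Gamma(w_t\cdots w_m)$, which contradicts~(b). So $F'\neq F$, and she wins
by~(a).

Now fix any strategy of Player~$0$ that wins from $w_0$. Player~$1$ attempts to
spell $w$. Suppose that the current attempt has produced $w_0\cdots w_j$ with
$j<m$. If Player~$0$ chooses the free successor, or if $j\ge t$, he can move to
$w_{j+1}$ and does so. Otherwise the attempt fails at $j$, and he takes the
detour to begin a new one.

Suppose that all attempts fail, and let $j<t$ be the largest index at which
infinitely many of them fail. The colors seen infinitely often then form the set
$O\cup\col(w_0\cdots w_j)$. This set is losing by~(c), contrary to the choice of
the strategy. Hence some attempt succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Decisive words with a losing set of colors are fatal. So every set of decisive
words is avoidable by Lemma~\ref{lem_avoid}.

Conversely, let $w$ be a word that is not decisive, with $F$ and $t$ as in the
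definition. The color $c$ of $w_t$ does not occur before position $t$. Take two
new colors $o$ and $s$, let $C=F\cup\{o,s\}$, and define
\[
\F_1=\{F\}\cup\{H\subseteq C\mid o\in H\text{ and }c\notin H\}.
\]
The assumptions of Lemma~\ref{lem_force} hold with $O=\{o\}$. As $F$ is losing,
no set that contains $w$ is avoidable for this condition.
\end{proof}

In this proof the sink can be a single vertex of color $s$. So if different
letters of $w$ have different colors, then no color is used twice in the arena.
For such words the characterization therefore holds already for games with a set
of marked vertices, as considered in~\cite{M93}.

\begin{proof}[Proof of Theorem~\ref{thm_fixed}]
Sets of fatal words are avoidable by Lemma~\ref{lem_avoid}. Let $w$ be critical
and not fatal, let $F=\col(w)$, and let $t$ be minimal such that
$\col(w_0\cdots w_t)$ is a warning for $F$.

If $t=0$, then all loops of $\Gamma(w)$ have winning color sets. Give all
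vertices of $\Gamma(w)$ to Player~$1$, and add an edge from each of them to a
sink as above. Player~$0$ wins every play, and Player~$1$ can spell $w$.

If $t>0$, then $\col(w_0\cdots w_{t-1})$ is not a warning. So it is contained in
a losing set $H$ such that $H\cup F$ is winning. Apply Lemma~\ref{lem_force}
with $O=H$.
\end{proof}

The restriction to critical words cannot be dropped. Without it, a fixed
condition need not have a largest avoidable set at all.

\begin{lemma}
There are a condition and six words, each of which is avoidable for this
condition, such that the set of all six is not.
\end{lemma}

\begin{proof}
Let $C=\{0,1,2,3\}$ be the only winning set, and name letters by their colors.
The words are $0a0b0$ for distinct $a,b\in\{1,2,3\}$. Consider the plain arena
in which Player~$0$ owns the vertex $0$, which is joined to $1$, $2$, and $3$ in
both directions. She wins, and every play that she wins contains one of the six
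words.

To avoid the single word $0a0b0$ in an arbitrary arena, let $c$ be the fourth
color. Within $W_0$ she can attract the play to any color. She wins by
attracting it to the targets $c,0,c,a,c,b$ in cyclic order. An attractor
strategy repeats no vertex before it reaches its target. So every closed infix
of the play reaches a target after its first position. An occurrence of $0a0b0$
would therefore reach two consecutive targets. One of them is $c$, which does
not occur in the word.
\end{proof}

\section{Stopping a Muller Game}
\label{sec_time}

Let $P$ be a set of words such that every play contains a member of $P$ after a
bounded number of moves. The \emph{criterion given by $P$} stops the play as
soon as its trace ends with some $w\in P$, and declares Player~$i$ the winner if
$\col(w)\in\F_i$. If there are several such words, it uses the shortest. A
criterion is \emph{sound} for a game if the finite game has the same winning
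regions as the infinite one.

Suppose that each player can avoid, from her winning region, the members of $P$
whose color sets belong to her opponent. Then she wins the finite game from that
region, so the criterion is sound by determinacy.

\begin{theorem}\label{thm_stop}
The criterion given by the decisive words is sound for every Muller game. In an
arena with $n$ colored vertices that carry $d$ colors, it stops after at most
$(n-d+2)\,2^{d-1}$ visits to colored vertices, and this bound is attained in
some arena. No criterion given by an avoidable set stops earlier on any play.
\end{theorem}

\begin{proof}
The first and the last claim follow from Theorem~\ref{thm_main}. The bound
follows from Lemma~\ref{lem_length}. It is attained in the complete graph on the
letters of $u_d$.
\end{proof}

We turn to scores. The score of $F$ after a finite play is the largest $k$ such
that the trace ends with $x_1\cdots x_k$, where $\col(x_j)=F$ for all $j$. The
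game with threshold $k\ge2$ stops when some set reaches score $k$, and the owner
of this set wins. This happens after at most $k^{|C|}$ colored vertices, and the
set is unique; apply~\cite[Section~3]{FZ10} to the sequence of colors.

In a \emph{transition-based} game, the condition partitions the non-empty sets
of edges, and scores are computed from the sequence of edges. Every Muller game
can be read in this way, by assigning to a set of edges the colors of their
sources.

\begin{theorem}\label{thm_edges}
In a transition-based Muller game, each player has a winning strategy on her
winning region that bounds the scores of her opponent by one. Hence threshold
two is sound.
\end{theorem}

\begin{proof}
Subdivide every edge $e$ by a vertex of color $e$, leave the original vertices
uncolored, and let Player~$0$ use $\sigma^*$. Suppose that a resulting play
$\rho$ from $W_0$ traverses a sequence $xy$ of edges, where $x$ and $y$ both
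have the set of edges $F\in\F_1$. Within $xy$, every edge of $F$ is followed
later by every edge of $F$. So $F$ forms a strongly connected subgraph.

Let $p$ and $q$ be the positions in $\rho$ of the first and the last edge of
$x$, and let $r$ be the position following the last edge of $y$. Then
$\col(\rho_p\cdots\rho_q)=\col(\rho_q\cdots\rho_r)=F$. Moreover,
$\Gamma(\rho_q\cdots\rho_r)$ contains both halves of every edge in $F$. Hence
$\rho_q\cdots\rho_r$ connects $F$, which contradicts
Lemma~\ref{lem_avoid}.\ref{it_path}.
\end{proof}

\begin{theorem}\label{thm_mu}
Let $\mu\ge1$, and consider the arenas in which every color appears on at most
$\mu$ vertices. In every game on such an arena, each player has a winning
strategy on her winning region that bounds the scores of her opponent by $2\mu$.
A threshold $k\ge2$ is sound for all these games if and only if $k\ge2\mu+1$.
\end{theorem}

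\begin{proof}
Let $x_0x_1\cdots x_{2\mu}$ be a word over such an arena with $\col(x_j)=F$ for
all $j$. We show that $y=x_1\cdots x_{2\mu}$ connects $F$. The word is then
decisive, so Theorem~\ref{thm_main} yields the bound on the scores and the
soundness of every $k\ge2\mu+1$.

If $|F|=1$, then $y$ has length at least $2\mu>\mu$ and repeats a letter, so it
connects $F$. Let $|F|\ge2$ and suppose that $y$ does not connect $F$. Then
every block of $y$ misses a color of $F$. So no block contains a whole $x_j$,
and each block meets at most two of the $x_j$. Let $c\in F$ be missing from the
block that contains the last position of $x_1$. Then $c$ occurs in an earlier
block, which lies within $x_1$. It also occurs in each of the $2\mu-1$ words
$x_2,\ldots,x_{2\mu}$, and thus in at least $\mu$ further blocks. As blocks
share no letters, $\mu+1$ vertices have the color $c$. This is a contradiction.

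The example in the introduction shows that $k=2$ is not sound. For
$3\le k\le2\mu$, take vertices $a_j,a_j',b_j$ of colors $a,a',b$, where
$1\le j\le\mu$. There are edges from $b_j$ to $a_j$ and $a_j'$, and from these
two to $b_{j+1}$, where $b_{\mu+1}=b_1$. Player~$0$ owns $b_1$. All other
vertices belong to Player~$1$ and have a self-loop. Let
$\F_1=\{\{a,b\},\{a',b\}\}$.

Player~$0$ wins by alternating at $b_1$, since then either all three colors or
just one color is seen infinitely often. Now consider the finite game from
$b_1$, and assume by symmetry that she moves to $a_1$. Player~$1$ goes around
the arena, avoids the color $a'$, and uses each self-loop on his way once. This
produces the colors $(baab)^\mu$. The set $\{a,b\}$ reaches score $2\mu\ge k$,
while no other score exceeds two. So he wins the finite game.
\end{proof}

The optimality in Theorem~\ref{thm_stop} concerns criteria given by avoidable
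sets. Our last lemma gives an exponential lower bound of a different kind, in
plain arenas. It applies to every sound criterion, even one designed for a
single game, that declares a player the winner only after the play has traversed
a loop with one of her sets.

\begin{lemma}
For every $m\ge1$ there is a Muller game on a plain arena with $3m+1$ vertices
and a vertex in $W_0$ from which Player~$1$ can ensure that every closed infix
of positive length within the first $3(2^m-1)$ moves has a losing set of
vertices.
\end{lemma}

\begin{proof}
From the initial vertex $h$, Player~$1$ moves to one of $c_1,\ldots,c_m$. From
$c_j$, Player~$0$ moves to $a_j$ or $b_j$, and both lead back to $h$. A set is
winning if, for every $j$, it contains both or neither of $a_j,b_j$. Player~$0$
wins by alternating at each $c_j$.

Player~$1$ chooses the indices of the first $2^m-1$ rounds according to the
Zimin word $u_m$. A closed infix has the same vertices as some non-empty
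sequence of consecutive rounds. The largest index $j$ in this sequence occurs
only once. So the infix contains exactly one of $a_j,b_j$.
\end{proof}

\section{Conclusion}
\label{sec_conc}

We have determined which stretches of play the winner of a Muller game can
always deny her opponent: those that visit one of his sets and then connect it.
She can deny him all of them at once. The bound $2^n$, the threshold two for
edges, and the threshold $2\mu+1$ for colors all come from the same strategy.

The games in Lemma~\ref{lem_force} use uncolored vertices to hide the choices of
Player~$0$. In plain arenas these choices are visible, and we have only shown
that decisive words are avoidable there. It remains open which further words can
be avoided in all plain arenas, and whether there is a largest avoidable set in
that setting. For a fixed condition, it also remains open to describe the
individually avoidable words that are not critical.

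\begin{thebibliography}{99}

\bibitem{AR14} B.~Aminof and S.~Rubin.
First cycle games. arXiv:1404.0843, 2014.

\bibitem{BJW02} J.~Bernet, D.~Janin, and I.~Walukiewicz.
Permissive strategies: from parity games to safety games.
\emph{RAIRO Theoretical Informatics and Applications} 36(3), 2002.

\bibitem{BL69} J.~R. B\"uchi and L.~H. Landweber.
Solving sequential conditions by finite-state strategies.
\emph{Transactions of the AMS} 138, 1969.

\bibitem{C25} A.~Casares.
Transition-based vs stated-based acceptance for automata over infinite words.
arXiv:2508.15402, 2025.

\bibitem{FZ10} J.~Fearnley and M.~Zimmermann.
Playing Muller games in a hurry. In \emph{GandALF 2010}. arXiv:1006.1410.

\bibitem{FZ12} J.~Fearnley and M.~Zimmermann.
Playing Muller games in a hurry.
\emph{International Journal of Foundations of Computer Science} 23(3), 2012.

\bibitem{FrZ12} W.~Fridman and M.~Zimmermann.
Playing pushdown parity games in a hurry. In \emph{GandALF 2012}.
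arXiv:1210.2458.

\bibitem{GH82} Y.~Gurevich and L.~Harrington.
Trees, automata, and games. In \emph{STOC 1982}.

\bibitem{M93} R.~McNaughton.
Infinite games played on finite graphs.
\emph{Annals of Pure and Applied Logic} 65(2), 1993.

\bibitem{M00} R.~McNaughton.
Playing infinite games in finite time.
In \emph{A Half-Century of Automata Theory}. World Scientific, 2000.

\bibitem{NRZ12} D.~Neider, R.~Rabinovich, and M.~Zimmermann.
Down the Borel hierarchy: solving Muller games via safety games.
In \emph{GandALF 2012}. arXiv:1210.2457.

\bibitem{R16} M.~Reynolds.
A new rule for LTL tableaux. In \emph{GandALF 2016}.

\bibitem{Z98} W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on
infinite trees. \emph{Theoretical Computer Science} 200, 1998.

\end{thebibliography}

\end{document}
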